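# The Multiaccess Wiretap Channel with a Conferencing Helper: A Tighter Outer Bound and the Exact Region of Every Binary Linear Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan, Zaidi and Vandendorpe considered a source that is connected to a helper by a link of capacity $C_{12}$ and must hide its message from an eavesdropper. Their outer bound on the capacity-equivocation region turns out not to depend on $C_{12}$. We prove an outer bound for all discrete memoryless channels that is contained in theirs and can be smaller by arbitrarily many bits. It is tight for every deterministic channel that is linear over the binary field, with arbitrary matrices and arbitrary $C_{12}$, and the region is given in closed form. When the conference may be randomized, we also determine the region for a class of noisy degraded channels. For the degraded Gaussian channel we determine it, again with a randomized conference, for every $C_{12}$ and every helper power, provided that the source's signal-to-noise ratio is at least $(1+\sqrt5)/2$. The region of a general channel remains open.

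**Index Terms:** Multiaccess channel, wiretap channel, conferencing, equivocation, linear deterministic channel.

## I. Introduction

Wyner [1] showed that a noisy channel can keep a message confidential without a key. The Gaussian case was solved in [2], and Csiszár and Körner [3] found the tradeoff between rate and equivocation for an arbitrary channel with one sender. Without a secrecy requirement, Willems [4] determined the benefit of a rate-limited conference between two senders.

Awan, Zaidi and Vandendorpe [5] joined these two problems. In their model a source talks to a helper over a one-way link, and both then transmit over a wiretapped multiaccess channel. They gave an outer bound and an inner bound, and left the region open. The difficulty is that the helper has two roles. Relaying uses up the link, while jamming uses up signal space at the legitimate receiver.

Much of the related work concerns $C_{12}=0$. Tang *et al.* [6] gave achievable rates and a Sato-type bound. For Gaussian channels, the degraded secrecy sum capacity is known [7], as are approximations for a weak eavesdropper [8] and the secure degrees of freedom for almost all gains [9]. Fritschek and Wunder [10] studied the scalar linear deterministic model with equal gains at the eavesdropper, and their bounds meet for part of the parameter range. Chen and Geng [11] found the generalized secure degrees of freedom of the symmetric Gaussian model.

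With conferencing, Wiese and Boche [12] obtained strongly secret achievable regions, without a general converse. For the related diamond-wiretap channel, the secure degrees of freedom are known [13], and [14] gives bounds in the degraded Gaussian case. In [14] the relays have no private randomness.

***Contributions.***

1. Theorem 1 is an outer bound for every discrete memoryless (DM) channel. It is contained in [5, Theorem 1], and at $C_{12}=0$ it implies the DM upper bounds of [6].
2. Theorem 3, our main result, shows that this bound is the capacity-equivocation region of every binary linear channel, for every $C_{12}$. To our knowledge, this is new even for the scalar deterministic model with general gains and $C_{12}=0$.
3. The inner bound of [5] lacks a decoding constraint. Theorem 2 repairs it, using a randomized conference. Theorems 4 and 5 show that the repaired bound is tight for a class of degraded DM channels and, under explicit conditions, for Gaussian channels.

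Section II defines the model. Sections III and IV treat DM and Gaussian channels, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

***Notations.*** We write $X=(X_1,X_2)$, $[x]^+=\max\{x,0\}$ and $\mathcal C(x)=\frac12\log_2(1+x)$. All rates are nonnegative and measured in bits.

## II. Channel Model and Definitions

The channel $p(y,z|x_1,x_2)$ is memoryless. The legitimate receiver observes $Y$ and the eavesdropper observes $Z$. The message $W$ is uniform on $\{1,\dots,\lceil 2^{nR}\rceil\}$.

**Definition 1.** In a code of length $n$, Encoder 1 maps $W$, possibly at random, to a codeword $X_1^n$ and a conference index $G$ with at most $2^{nC_{12}}$ values. Encoder 2 generates $X_2^n$ from $G$ and its own randomness. Thus
$$(W,X_1^n)\leftrightarrow G\leftrightarrow X_2^n. \tag{1}$$
The receiver estimates $W$ from $Y^n$.

**Definition 2.** A pair $(R,R_e)$ is achievable if a sequence of codes has vanishing error probability and $\liminf H(W|Z^n)/n\ge R_e$. The closure of the set of achievable pairs is the capacity-equivocation region $\mathcal R$. The secrecy capacity $C_s$ is the largest $R$ with $(R,R)\in\mathcal R$.

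**Remark 1.** In [5], $G$ is defined as a function of $W$, although the code constructed there also sends randomization over the link. All our converses cover both conventions, and Theorem 3 holds under both. The achievability parts of Theorems 2, 4 and 5 use a randomized conference.

The region depends only on the two marginal channels. We call the channel *degraded* if $Z$ can be simulated from $Y$, and we then assume $X\leftrightarrow Y\leftrightarrow Z$.

## III. Discrete Memoryless Case

### A. Outer Bound

Let $\mathcal R_{\rm CK}$ be the region for a single sender who controls both inputs. By [3], it consists of the pairs with $R_e\le R\le I(V;Y)$ and $R_e\le I(V;Y|T)-I(V;Z|T)$ for some $T\leftrightarrow V\leftrightarrow X\leftrightarrow (Y,Z)$.

Our bound uses three side signals. A triple $(S_0,S_1,S_2)$ is *admissible* if:

- $S_0$ is a function of $X_2$ that is also determined by $Z$, whatever the inputs;
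- $S_1$ is the output of a DM channel $p(s_1|x_1)$;
- $S_2$ is the output of a DM channel $p(s_2|x_2)$ that, for each fixed $x_1$, is a degraded version of $p(y|x_1,x_2)$.

Given $X$, the variables $S_1$, $S_2$ and $(Y,Z)$ are independent. Constants are always admissible.

**Theorem 1.** For every DM channel, $\mathcal R\subseteq\mathcal R_{\rm CK}$. Moreover, for every $(R,R_e)\in\mathcal R$ there is a distribution with $X_1\leftrightarrow U\leftrightarrow X_2$ such that, for all admissible triples,
$$R\le\min\{I(X;Y),\ C_{12}+I(X_1;Y|X_2,U)\},\tag{2}$$
$$R_e\le\min\{I(X;Y|Z),\ C_{12}+I(X;Y|Z,U)\},\tag{3}$$
$$R_e\le C_{12}+I(X_1;S_1|Z,U)+I(X_1;Y|S_1,X_2,U),\tag{4}$$
$$R_e\le C_{12}+I(X_1;S_1|Z,S_2,U)+I(X;Y|S_0,S_1,U),\tag{5}$$
$$2R_e\le C_{12}+I(X_1;S_1|Z)+I(X;Y|S_0,S_1)+I(X;Y|Z,S_2,U),\tag{6}$$
$$R+R_e\le C_{12}+I(X;Y|S_0)+I(X;Y|Z,S_2,U).\tag{7}$$
Here the outputs and side signals are independent of $U$ given $X$.

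*Proof:* See Appendix A. ∎

**Remark 2.** The outer bound of [5, Theorem 1] equals $\mathcal R_{\rm CK}$. It places no independence condition on its auxiliaries $(V_1,V_2)$. Replacing them by $((V_1,V_2),\text{constant})$ therefore makes both terms containing $C_{12}$ inactive. Theorem 1 is thus always at least as tight, and Section V shows that the difference is unbounded.

**Remark 3.** Inequalities (5)–(7) come from a single quantity that measures the helper's private randomness. It appears as a gain against the eavesdropper and as a loss at the receiver, so it cancels. This idea goes back to the Gaussian converses of [9], [11], and the condition on $S_2$ generalizes the injectivity condition of [15]. Here the cancellation is carried out for general channels, in the presence of a conference, and conditionally on the signal $S_0$ that the eavesdropper already knows.

### B. Inner Bound

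**Theorem 2.** Fix $p(t,u)p(x_1|t,u)p(x_2|t,u)$ and numbers $R',\rho\ge0$ such that
$$\begin{aligned}
R'&\le C_{12}+I(X_1;Y|X_2,U,T),\\
\rho&\le I(X_2;Z|X_1,U,T),\\
R'+\rho&\le\min\{I(X;Y|T),\ C_{12}+I(X;Y|U,T)\}.
\end{aligned}\tag{8}$$
Then $\mathcal R$ contains every pair with
$$R_e\le R\le R',\qquad R_e\le[R'+\rho-I(X;Z|T)]^+.\tag{9}$$

*Proof:* See Appendix B. ∎

**Remark 4.** The scheme is that of [5], with $\rho$ the rate of the helper's noise codebook. Prefix channels can be added as usual, and for $R=R_e$ rates of this form appear in [12].

The statement of [5, Theorem 2] leaves $\rho$ out of the sum-rate constraint, and is too large as printed. Take $Y=Z=(X_1,X_2)$ with independent uniform bits and $C_{12}=1$. That statement then gives $R_e=1$, although the true equivocation is zero.

### C. Binary Linear Channels

Let the inputs and outputs be binary vectors, with
$$Y=A_1X_1+A_2X_2,\qquad Z=B_1X_1+B_2X_2\tag{10}$$
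for arbitrary matrices over $\mathbb F_2$. This includes all linear channels over finite fields of characteristic two.

Let $\mathcal K=\ker[B_1\ B_2]$ be the space of input pairs that the eavesdropper cannot see. Define
$$L_1x=A_1x_1,\qquad L_2x=A_2x_2,\qquad L_3=L_1+L_2,$$
and the following subspaces of the receiver's output space:
$$\mathcal V_0=L_1(\mathcal K\cap\ker L_2),\qquad \mathcal V_i=L_i\mathcal K+\mathcal V_0\quad(i=1,2,3).$$
The region depends on the dimensions
$$k_i=\dim\mathcal V_i,\qquad k_{12}=\dim(\mathcal V_1+\mathcal V_2),$$
$$r=\operatorname{rank}[A_1\ A_2],\qquad r_1=\operatorname{rank}A_1,\qquad r_2=\dim(\operatorname{Im}A_1+\mathcal V_2).$$

**Theorem 3.** For every channel (10) and every $C_{12}\ge0$, the region $\mathcal R$ is the set of pairs satisfying
$$\begin{aligned}
R_e\le R&\le\min\{r,\ r_1+C_{12}\},\\
R_e&\le\min\{k_1+C_{12},\ k_2+C_{12},\ k_3\},\\
2R_e&\le k_{12}+k_0+C_{12},\\
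R+R_e&\le r_2+k_0+C_{12}.
\end{aligned}\tag{11}$$
It is the closure of the pairs achieved by zero-error linear codes in which Encoder 1 and the conference are deterministic. In particular,
$$C_s=\min\Big\{k_1+C_{12},\ k_2+C_{12},\ \frac{k_{12}+k_0+C_{12}}2,\ k_3\Big\}.$$

*Outline of Proof:* The converse is a specialization of Theorem 1. In the code, each secret symbol is assigned a vector of $\mathcal K$. Along its component of that vector, the helper sends either the same symbol or independent noise. The first choice uses the link. The second occupies one more dimension at the receiver, except on $\ker L_2$. An exchange argument shows that all the resulting directions can be kept linearly independent. The details are in Appendix C. ∎

In the scalar deterministic model, the four matrices are powers of a shift matrix, and the link from encoder $i$ to node $j\in\{d,e\}$ delivers the top $n_{ij}$ input bits.

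**Corollary 1.** For this model, (11) holds with
$$k_1=[n_{1d}-[n_{1e}-n_{2e}]^+]^+,\qquad q=[n_{2d}-[n_{2e}-n_{1e}]^+]^+,$$
$$k_0=\big[n_{1d}-[n_{1e}-[n_{2e}-n_{2d}]^+]^+\big]^+,\qquad k_2=\max\{q,k_0\},\qquad k_{12}=\max\{k_1,q\},$$
$$r=\max\{n_{1d},n_{2d}\},\qquad r_1=n_{1d},\qquad r_2=\max\{n_{1d},q\}.$$
Here $k_3=k_{12}$, unless $n_{1d}+n_{2e}=n_{2d}+n_{1e}$, in which case $k_3=[n_{1d}-n_{1e}]^+$.

*Proof:* Identify the inputs with $\mathbb F_2[D]/(D^N)$, where $N=\max n_{ij}$, so that link $ij$ multiplies by $D^{N-n_{ij}}$. All the output subspaces are ideals, hence nested, and the dimension of a sum is a maximum.

The projection of $\mathcal K$ on the first input is generated by $D^{[n_{1e}-n_{2e}]^+}$. This gives $k_1$, and by symmetry $\dim L_2\mathcal K=q$. Restricting to $\ker L_2$ replaces $n_{2e}$ by $[n_{2e}-n_{2d}]^+$, which gives $k_0$.

If $n_{1e}\ge n_{2e}$, then $\mathcal K$ is generated by $(D^{n_{1e}-n_{2e}},1)$ and $(D^{n_{1e}},0)$. The two monomials in the image of the first generator under $L_3$ have equal exponents exactly when $n_{1d}+n_{2e}=n_{2d}+n_{1e}$. This gives $k_3$. The other case is symmetric. ∎

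### D. A Class of Degraded Channels

**Theorem 4.** Let the DM channel be degraded. Suppose that some function $S=\sigma(X_1)$ is determined by $Y$, and that $p(z|x_1,x_2)$ depends on $x_1$ only through $\sigma(x_1)$. Then, for every $C_{12}$, the region $\mathcal R$ is the closure of the set of pairs in Theorem 2.

*Proof:* See Appendix D. ∎

**Remark 5.** For example, the receiver may observe $X_1$ together with a noisy version of $X_2$, while the eavesdropper observes any noisy function of this pair. A remark in [6] asserts that the Sato-type bound is tight for all degraded channels when $C_{12}=0$. This is not so: for binary inputs, $Y=(X_1,X_2)$ and constant $Z$, that bound is $2$ while $C_s=1$.

## IV. Memoryless Gaussian Model

### A. Channel Model

When $h_{1d}$, $h_{1e}$ and $h_{2e}$ are nonzero, the Gaussian model of [5] can be rescaled to
$$Y=X_1+hX_2+N_1,\qquad Z=X_1+X_2+N_2.\tag{12}$$
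The noise variances are $1$ and $s$, and the average power constraints are $P_1,P_2>0$. We assume $s\ge1$. The channel is then degraded when $h=1$. Put
$$C^\circ=\mathcal C\Big(\frac{h^2P_2}{1+P_1}\Big)-\mathcal C\Big(\frac{P_2}{s}\Big).$$

### B. Capacity-Equivocation Region

**Theorem 5.** Consider (12) with $s\ge1$.

(a) Let $h$ be arbitrary. Suppose that $C_{12}\le C^\circ$ and
$$sP_1(s+P_2-1)\ge(1+P_1)(s+P_2).\tag{13}$$
Then $\mathcal R$ is given by
$$R_e\le R\le C_{12}+\mathcal C(P_1),\qquad R_e\le C_{12}+\mathcal C(P_1)-\mathcal C\Big(\frac{P_1}{s+P_2}\Big).$$

(b) Let $h=1$ and $C_{12}\ge C^\circ$. Then $\mathcal R$ consists of the pairs with
$$R_e\le R\le\min\{\mathcal C(\Sigma),\ C_{12}+\mathcal C(Q_1)\},\qquad R_e\le\mathcal C(\Sigma)-\mathcal C(\Sigma/s)$$
for some $Q_i\in[0,P_i]$ and some $\Sigma$ such that
$$Q_1+Q_2\le\Sigma\le P_1+P_2+2\sqrt{(P_1-Q_1)(P_2-Q_2)},\tag{14}$$
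$$\mathcal C(\Sigma)\le C_{12}+\min\{\mathcal C(Q_1+Q_2),\ \mathcal C(Q_1)+\mathcal C(Q_2/s)\}.\tag{15}$$

*Proof:* See Appendix E. ∎

**Corollary 2.** For $h=1$ and $s\ge1$, Theorem 5 gives $\mathcal R$ for all $C_{12}$ and $P_2$, unless $1+P_1<s<2+1/P_1$. This interval is empty when $P_1\ge(1+\sqrt5)/2$.

*Proof:* If $s\le1+P_1$, then $C^\circ\le0$ and part (b) applies. If $s\ge2+1/P_1$, then (13) holds, because $(s+P_2)/(s+P_2-1)\le s/(s-1)$. ∎

**Remark 6.** For $C_{12}=0$, the expression in part (a) is stated in [5, Corollary 3] as an upper bound at all powers. The argument there restricts how the eavesdropper decodes, and some condition such as (13) is in fact needed. Take $s=1$, $P_1=P_2=1/2$ and large $h$. The expression equals $\frac12\log_2\frac98\approx0.085$. By Theorem 2, transmitting one third of the time at three times the power achieves $\frac16\log_2\frac{25}{16}\approx0.107$.

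## V. Numerical Results

Take $Y=X_1+\omega X_2$ and $Z=X_1+X_2$ over $\mathbb F_{2^m}$, with $\omega\notin\{0,1\}$. Then $k_0=0$ and all other dimensions equal $m$, so
$$C_s=\min\{m,\ (m+C_{12})/2\}.$$
At $C_{12}=0$, the outer bound of [5] and the DM bounds of [6] all equal $m$. They exceed the capacity by $m/2$ bits.

Next take the scalar model with $n_{1d}=n_{2e}=10$ and $n_{2d}=n_{1e}=8$. Corollary 1 gives $C_s=\min\{6+C_{12},\ 7+C_{12}/2,\ 10\}$.

| $C_{12}$ | 0 | 2 | 4 | 6 |
|---|---|---|---|---|
| Secrecy capacity | 6 | 8 | 9 | 10 |
| Largest $R_e$ at $R=10$ | 4 | 6 | 8 | 10 |
| Outer bound of [5] on either quantity | 10 | 10 | 10 | 10 |

A conference bit is first worth one secret bit, then half a bit, and finally nothing. For $C_{12}<6$, running at the full rate also costs equivocation.

As a check, put $C_{12}=0$, $n_{1d}=n_{2e}=n$ and $n_{2d}=n_{1e}=\alpha n$ with $\alpha\ne1$. Then $C_s/n$ agrees with the Gaussian degrees-of-freedom curve of [11, Theorem 1].

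For (12) with $h=1$, $P_1=P_2=2$ and $s=10$, we obtain $C_s\approx0.681+C_{12}$ up to $C^\circ\approx0.237$. The full-cooperation upper bound is about $1.161$ for every $C_{12}$.

## VI. Conclusion

We derived an outer bound that accounts for both the conference rate and the interference caused by the helper's randomness. It gives the entire capacity-equivocation region of every binary linear channel. Separate converses give the region for a class of degraded DM channels and for the Gaussian channels of Theorem 5. We have not determined the region for general DM channels, for linear channels in odd characteristic, or for the remaining Gaussian parameters.

## Appendix A: Proof of Theorem 1

A single sender can simulate both encoders, so $\mathcal R\subseteq\mathcal R_{\rm CK}$.

Fix a sequence of codes and generate the side signals memorylessly. Until the last step, all signals denote blocks of length $n$, and $\lesssim$ means inequality up to $o(n)$.

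***Preliminary bounds.*** Let $\Lambda$ be any subcollection of $(G,X_2,Z,S_0,S_1,S_2)$. Since $I(W;Y|X,\Lambda)=0$, Fano's inequality gives
$$H(W|\Lambda)\lesssim I(W;Y|\Lambda)=I(X;Y|\Lambda)-I(X;Y|W,\Lambda).\tag{16}$$

Define $\Delta=I(X_2;S_2|G,S_0)$, and let $\Lambda$ be one of $S_0$, $(S_0,S_1)$ and $(S_0,S_1,G)$. Then
$$\begin{aligned}
I(X;Y|W,\Lambda)&\overset{(a)}\ge I(X_2;Y|W,S_0,S_1,G,X_1)\\
&\overset{(b)}=I(X_2;Y|S_0,G,X_1)\\
&\overset{(c)}\ge I(X_2;S_2|S_0,G,X_1)\overset{(d)}=\Delta.
\end{aligned}$$
In (a), both sides are a conditional entropy of $Y$ minus $H(Y|X)$, and the right side has more conditioning. Steps (b) and (d) use (1). Step (c) is data processing for each value of $X_1$. For these three choices of $\Lambda$, (16) therefore gives
$$H(W|\Lambda)\lesssim I(X;Y|\Lambda)-\Delta.\tag{17}$$

Next, $Z$ determines $S_0$, and $S_2$ is generated from $X_2$ alone. Hence, for $M=W$ or $M=S_1$,
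$$I(M;S_2|Z,G)\le H(S_2|S_0,G)-H(S_2|X_2)=\Delta.\tag{18}$$
Since $S_1$ is generated from $X_1$ alone, we also have $I(W;S_1|Z)\le I(X_1;S_1|Z)$. The same holds with $G$ added to the conditioning.

***Bounds (2)–(4).*** By (1), $H(W|G)=H(W|G,X_2)$ and $H(W|S_1,G)=H(W|S_1,G,X_2)$. Applying (16) gives
$$H(W)\lesssim\min\{I(X;Y),\ H(G)+I(X_1;Y|X_2,G)\},$$
$$H(W|Z)\lesssim\min\{I(X;Y|Z),\ H(G)+I(X;Y|Z,G)\},$$
and
$$\begin{aligned}
H(W|Z)&\le H(G)+I(W;S_1|Z,G)+H(W|S_1,G)\\
&\lesssim H(G)+I(X_1;S_1|Z,G)+I(X_1;Y|S_1,X_2,G).
\end{aligned}$$

***Bound (5).*** We have
$$H(W|Z)\le H(G)+I(X_1;S_1|Z,G)+H(W|S_0,S_1,G)$$
and
$$I(X_1;S_1|Z,G)=I(S_1;S_2|Z,G)+I(X_1;S_1|Z,S_2,G).$$
After substituting (17) and (18), the terms $\Delta$ cancel and leave
$$H(W|Z)\lesssim H(G)+I(X_1;S_1|Z,S_2,G)+I(X;Y|S_0,S_1,G).$$

***Bounds (6) and (7).*** From (16) and (18),
$$\begin{aligned}
H(W|Z)&\le H(G|Z)+I(W;S_2|Z,G)+H(W|Z,S_2,G)\\
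&\lesssim H(G|S_0)+\Delta+I(X;Y|Z,S_2,G).
\end{aligned}\tag{19}$$
From (17),
$$H(W|Z)\le I(W;S_1|Z)+H(W|S_0,S_1)\lesssim I(X_1;S_1|Z)+I(X;Y|S_0,S_1)-\Delta.\tag{20}$$
From (1) and (17),
$$H(W)=I(W;S_0)+H(W|S_0)\lesssim I(G;S_0)+I(X;Y|S_0)-\Delta.\tag{21}$$
Note that $H(G|S_0)+I(G;S_0)=H(G)\le nC_{12}$. Adding (19) to (20) gives the block form of (6), and adding (19) to (21) gives that of (7).

***Single-letter form.*** Each remaining mutual information is a conditional entropy of $Y^n$ or $S_1^n$, minus one of
$$\sum_iH(Y_i|X_i),\qquad \sum_iH(Y_i|X_i,Z_i),\qquad \sum_iH(S_{1i}|X_{1i}).$$
Bound the first entropy by a sum over $i$, retaining only the conditioning signals at time $i$, and $G$ where it is present. Let $I$ be a uniform time index and set $U=(G,I)$. In the terms without $G$, drop the conditioning on $I$. This gives (2)–(7) up to $o(1)$, and (1) gives $X_1\leftrightarrow U\leftrightarrow X_2$.

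Finally, identify each value of $U$ with the pair of input distributions that it selects. These pairs form a compact set, so the laws of $U$ converge weakly along a subsequence. All the terms are continuous under this convergence, and the laws do not depend on the triple. The limit therefore satisfies (2)–(7) for every admissible triple. The same compactness shows that the bound is closed. ∎

## Appendix B: Proof of Theorem 2

***Random coding.*** Put $R_0=\min\{R',C_{12}\}$ and $R_1=R'-R_0$. Multiply $R_0$, $R_1$ and $\rho$ by a factor slightly below one, which tends to one at the end.

Draw $t^n$, and then $2^{nR_0}$ sequences $u^n(m_0)$. For each $m_0$, draw $2^{nR_1}$ sequences $x_1^n(m_0,m_1)$ and $2^{n\rho}$ sequences $x_2^n(m_0,j)$. All draws are conditionally i.i.d. under the chosen distribution.

***Encoding and decoding.*** To send a uniform index $M=(M_0,M_1)$, Encoder 1 conferences $M_0$, and the helper picks $J$ uniformly. The receiver looks for the unique $(m_0,m_1)$ that is jointly typical with its output for some $j$.

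By the packing lemma [16], an error in $M_0$ is unlikely if $R_0+R_1+\rho<I(X;Y|T)$. When $R_1>0$, an error in $M_1$ with $M_0$ correct is unlikely if
$$R_1<I(X_1;Y|X_2,U,T),\qquad R_1+\rho<I(X;Y|U,T).$$
These conditions follow from (8).

***Equivocation.*** Given $M$ and $Z^n$, the index $J$ can be decoded, by the second line of (8). Conditioned on the random codebook,
$$\begin{aligned}
H(M|Z^n)&=H(M,J)-I(M,J;Z^n)-H(J|M,Z^n)\\
&\ge n\big(R_0+R_1+\rho-I(X;Z|T)\big)-o(n).
\end{aligned}$$
Since $H(M|Z^n)/n$ is bounded, some codebook satisfies this inequality together with $H(M|Y^n)=o(n)$.

Repeated use of that codebook, with a fresh $J$ each time, is a memoryless wiretap channel from $M$ to $(Y^n,Z^n)$. By [3], it supports all pairs with $R_e\le R\le I(M;Y^n)/n$ and $R_e\le[I(M;Y^n)-I(M;Z^n)]^+/n$. This gives (9). ∎

## Appendix C: Proof of Theorem 3

***Converse.*** The output $Z$ determines $X$ modulo $\mathcal K$. It therefore determines $L_iX$ modulo $\mathcal V_i$ for $i=1,2,3$. Choose
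$$S_2=A_2X_2,\qquad S_0=A_2X_2\bmod\mathcal V_2.$$
These are admissible, because $S_2=Y+A_1X_1$ and $Z$ determines $S_0$. The pair $(Z,S_2)$ determines both $A_1X_1$ and $Y$ modulo $\mathcal V_0$. In particular, $I(X;Y|Z,S_2,U)\le k_0$.

We now apply Theorem 1.

- Inequalities (2) and (3) give $R\le\min\{r,r_1+C_{12}\}$ and $R_e\le k_3$.
- With $S_1=A_1X_1$, (4) gives $R_e\le C_{12}+k_1$.
- With $S_1=A_1X_1\bmod\mathcal V_2$, the first information term in (5) vanishes, and $(S_0,S_1)$ determines $Y$ modulo $\mathcal V_2$. Thus $R_e\le C_{12}+k_2$.
- With $S_1=A_1X_1\bmod\mathcal V_1$, the first information term in (6) vanishes, and $(S_0,S_1)$ determines $Y$ modulo $\mathcal V_1+\mathcal V_2$. Thus $2R_e\le C_{12}+k_{12}+k_0$.
- The signal $S_0$ determines $Y$ modulo $\operatorname{Im}A_1+\mathcal V_2$. Thus (7) gives $R+R_e\le C_{12}+r_2+k_0$.

***An exchange lemma.*** The following statement is in the spirit of linear matroid matching [17]. We prove it directly.

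**Lemma 1.** Let $F_1,F_2$ be linear maps from a finite binary space $\mathcal K$ to a common binary space, and let $F_3=F_1+F_2$. Suppose that each $F_i$ has rank at least $j$, and that $\dim(F_1\mathcal K+F_2\mathcal K)\ge2j$. Then there are $u_1,\dots,u_j\in\mathcal K$ for which the $2j$ vectors $F_1u_l,F_2u_l$ are independent.

*Proof:* Take a largest family $u_1,\dots,u_i$ with this independence property, and suppose $i<j$. The span $E$ of its images has codimension at least two in $F_1\mathcal K+F_2\mathcal K$.

By maximality, $F_1v$ and $F_2v$ are dependent modulo $E$ for every $v$. Hence $\mathcal K$ is the union of the kernels of $F_1,F_2,F_3$ modulo $E$. Below we use twice that a vector space is never the union of two proper subspaces.

Suppose first that all three kernels are proper. They all contain zero, so their sizes add up to more than $|\mathcal K|$. At least two of them are therefore hyperplanes. The two corresponding maps have rank one modulo $E$. Their images span the quotient, so they are distinct lines. A vector outside both kernels then has independent images modulo $E$, which is a contradiction.

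So one of the three maps has its image in $E$. The statement is symmetric in the three maps, and we may assume that it is $F_1$. Then $F_2$ has rank at least two modulo $E$.

Since $\operatorname{rank}F_1>i$, there is a vector $v$ with $F_1v\notin\operatorname{span}\{F_1u_l\}$ and $F_2v\notin E$. After adding a combination of the $u_l$ to $v$, the vector $F_1v$ is a nonzero element of $\operatorname{span}\{F_2u_l\}$. After changing the basis of $\operatorname{span}\{u_l\}$, we may assume $F_1v=F_2u_1$.

Choose $v'$ with $F_2v'\notin E+\operatorname{span}\{F_2v\}$. Adjust it in the same way, so that $F_1v'\in\operatorname{span}\{F_2u_l\}$. Consider the family
$$u_1+v',\ u_2,\dots,u_i,\ v.$$
The span of its images contains $F_2u_1=F_1v$, and hence every $F_2u_l$. It then contains $F_2v'$ and $F_1v'$, and hence $F_1u_1$. It thus contains $E$, $F_2v$ and $F_2v'$, and has dimension $2i+2$. This contradicts maximality. ∎

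***Choice of parameters.*** By closure, it suffices to treat rational $R$, $R_e$ and $C_{12}$. Grouping channel uses multiplies all the dimensions by the same factor, so we may take these three numbers to be integers.

We may also assume $R_e\ge k_0$. Otherwise, the pair $(\max\{R,k_0\},k_0)$ satisfies (11). We build the code for that pair and fix any surplus message symbols to zero.

Set $c=\min\{C_{12},R_e-k_0\}$ and $j=R_e-k_0-c$. Then (11) implies
$$j\le\min\{k_1,k_2,k_3\}-k_0,\qquad k_0+2j+c=R_e+j\le\min\{k_3+j,\ k_{12}\},\tag{22}$$
$$R+j\le\min\{r,\ r_1+j+C_{12},\ r_2+C_{12}-c\}.\tag{23}$$
For $j=0$, use $k_3\le k_{12}$. For $j>0$, use $c=C_{12}$ and $r_2\le r$.

***Choice of directions.*** Since the matrices are binary, $m$ channel uses form one use of the same linear channel over $\mathbb F=\mathbb F_{2^m}$. Dimensions over $\mathbb F$ equal the original dimensions over $\mathbb F_2$.

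A lower bound on a rank follows from the nonvanishing of a minor, which is a polynomial in the chosen vectors. Finitely many nonzero polynomials have a common non-root in a large enough field. Hence, as in algebraic network coding [18], rank conditions that can be met separately can be met together after enlarging $\mathbb F$.

By (22) and Lemma 1, applied modulo $\mathcal V_0$, there are $u_1,\dots,u_j\in\mathcal K$ with the vectors $L_1u_i,L_2u_i$ independent modulo $\mathcal V_0$. Since $\mathcal V_3+L_2\mathcal K=\mathcal V_1+\mathcal V_2$, we can also require
$$\dim(\mathcal V_3+\operatorname{span}\{L_2u_i\})=\min\{k_3+j,\ k_{12}\}.$$
By (22), there are then $v_1,\dots,v_c\in\mathcal K$ such that
$$\mathcal E=\mathcal V_0+\operatorname{span}\{L_1u_i,\ L_2u_i,\ L_3v_l\}\quad\text{has dimension }k_0+2j+c.\tag{24}$$
The condition
$$\dim(\operatorname{Im}A_1+\operatorname{span}\{L_2u_i,L_2v_l\})=\min\{r_1+j+c,\ r_2\}\tag{25}$$
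can be met on its own, by the definition of $r_2$. We therefore choose the $u_i$ and $v_l$ to satisfy both (24) and (25).

The space in (25) equals $\operatorname{Im}A_1+\mathcal E$. By (23), adjoining at most $C_{12}-c$ columns of $A_2$ raises its dimension to at least $R+j$. Since $\dim\mathcal E=R_e+j$, we can pick $R-R_e$ columns of $[A_1\ A_2]$ that are independent modulo $\mathcal E$, with at most $C_{12}-c$ of them from $A_2$.

Finally, choose $o_1,\dots,o_{k_0}\in\mathcal K\cap\ker L_2$ whose images under $L_1$ form a basis of $\mathcal V_0$.

***Encoding.*** The message has $R_e=k_0+j+c$ secret symbols and $R-R_e$ open symbols. The input is the sum of the following contributions.

- For each vector $w=(w',w'')$ among the $o_i$ and $u_i$, Encoder 1 sends $aw'$, where $a$ is a secret symbol. The helper sends $\kappa w''$, where $\kappa$ is a fresh uniform symbol.
- For each $v_l$, a secret symbol $b$ is conferenced, and the encoders jointly send $bv_l$.
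- Each open symbol is sent on the input coordinate of one chosen column. It is conferenced if that coordinate belongs to the helper.

The link carries at most $C_{12}$ message symbols.

***Decoding and equivocation.*** The noise on the $o_i$ does not reach the receiver. By (24) and the choice of columns, all message symbols and the other $j$ noise symbols arrive along independent vectors. Decoding is therefore error-free.

At the eavesdropper, each $v_l$ contributes zero. Each $w$ contributes $(a+\kappa)B_1w'$, because $B_1w'=B_2w''$. Hence $Z$ is independent of the secret symbols, and the equivocation rate is at least $R_e$.

The formula for $C_s$ follows from (11), since $k_1\le r_1$, $k_3\le r$ and $k_{12}\le r_2$. ∎

## Appendix D: Proof of Theorem 4

We begin with a block converse that is also used in Appendix E.

**Lemma 2.** For a degraded channel and codes with vanishing error probability, put $K=(G,X_1^n)$, $nR'=I(K;Y^n)$ and $n\rho=I(X_2^n;Z^n|K)$. Then
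$$H(W)\le nR'+o(n),\qquad H(W|Z^n)\le n(R'+\rho)-I(X^n;Z^n)+o(n),$$
$$nR'\le nC_{12}+I(X_1^n;Y^n|X_2^n,G),$$
$$n(R'+\rho)\le I(X^n;Y^n)\le nC_{12}+I(X^n;Y^n|G).$$

*Proof:* We have $W\leftrightarrow K\leftrightarrow Y^n\leftrightarrow Z^n$. Fano's inequality gives the first bound, and also
$$H(W|Z^n)\le I(K;Y^n|Z^n)+o(n)=nR'-I(K;Z^n)+o(n).$$
Here $I(K;Z^n)=I(X^n;Z^n)-n\rho$, which gives the second bound. The third follows from $I(K;Y^n)\le H(G)+I(X_1^n;Y^n,X_2^n|G)$ and (1).

Finally, $I(X^n;Y^n)=nR'+I(X_2^n;Y^n|K)\ge n(R'+\rho)$ by degradedness, and $I(X^n;Y^n)\le H(G)+I(X^n;Y^n|G)$. ∎

Set $T_i=(S^{i-1},Z^{i-1})$. Given $G=g$, the joint law of $(X_1^n,X_2^n,T_i)$ is
$$\Big[p(x_1^n|g)\prod_{l<i}\mathbf 1\{\sigma(x_{1l})=s_l\}\Big]\Big[p(x_2^n|g)\prod_{l<i}p(z_l|s_l,x_{2l})\Big].$$
The inputs therefore remain independent given $(G,T_i)$.

The variable $T_i$ is obtained by processing $Y^{i-1}$. For $\Lambda$ empty, equal to $G$, or equal to $(G,X_2^n)$, this gives $H(Y_i|Y^{i-1},\Lambda)\le H(Y_i|T_i,\Lambda)$. Consequently,
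$$I(X^n;Y^n)\le\sum_iI(X_i;Y_i|T_i),\qquad I(X^n;Y^n|G)\le\sum_iI(X_i;Y_i|G,T_i),$$
$$I(X_1^n;Y^n|X_2^n,G)\le\sum_iI(X_{1i};Y_i|X_{2i},G,T_i).$$
Also, $T_i$ contains $Z^{i-1}$ and is a function of $(X_1^n,Z^{i-1})$. Hence
$$I(X^n;Z^n)\ge\sum_iI(X_i;Z_i|T_i),\qquad n\rho\le\sum_iI(X_{2i};Z_i|X_{1i},G,T_i).$$
Take $U=G$ and $T=(T_I,I)$, with $I$ a uniform time index. Lemma 2 now gives (8), and gives (9) up to $o(1)$. Theorem 2 supplies achievability. ∎

## Appendix E: Proof of Theorem 5

***Achievability.*** Theorem 2 extends to Gaussian inputs under power constraints by the usual discretization [16, Section 3.4]. Take $T$ constant.

For (a), use independent Gaussian inputs of full power, with $R'=C_{12}+\mathcal C(P_1)$ and $\rho=\mathcal C(P_2/s)$. The sum constraint in (8) reduces to $C_{12}\le C^\circ$.

For (b), use $X_i=\beta_iU+\tilde X_i$, with independent $U\sim\mathcal N(0,1)$ and $\tilde X_i\sim\mathcal N(0,Q_i)$. By (14), we can choose $0\le\beta_i\le\sqrt{P_i-Q_i}$ with $(\beta_1+\beta_2)^2=\Sigma-Q_1-Q_2$. Put $R'=\min\{\mathcal C(\Sigma),C_{12}+\mathcal C(Q_1)\}$ and $\rho=\mathcal C(\Sigma)-R'$. Then (15) implies (8).

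***Converse for (b).*** Let $nQ_i=\mathbb E|X_i^n-\mathbb E[X_i^n|G]|^2$, and let $\Sigma_{\max}$ be the right side of (14). By (1) and Cauchy–Schwarz, $X_1^n+X_2^n$ has power at most $\Sigma_{\max}$. Lemma 2 and the Gaussian maximum-entropy bound give
$$R'\le C_{12}+\mathcal C(Q_1),\qquad \rho\le\mathcal C(Q_2/s),\tag{26}$$
$$R'+\rho\le\min\{\mathcal C(\Sigma_{\max}),\ C_{12}+\mathcal C(Q_1+Q_2)\}.$$

Define $\Sigma$ by $\mathcal C(\Sigma)=R'+\rho$, so that $I(X^n;Y^n)\ge n\mathcal C(\Sigma)$. As in [2], [7], [14], the entropy power inequality gives $I(X^n;Z^n)\ge n\mathcal C(\Sigma/s)$. Up to $o(1)$, we thus have $R\le R'$ and
$$R_e\le\mathcal C(\Sigma)-\mathcal C(\Sigma/s).$$
The right side is nondecreasing in $\Sigma$. If $\Sigma\ge Q_1+Q_2$, all the required conditions hold.

Otherwise, $R'+\rho<\mathcal C(Q_1+Q_2)$. Move $(Q_1,Q_2,R',\rho)$ along the straight segment to
$$\big(P_1,\ P_2,\ C_{12}+\mathcal C(P_1),\ \mathcal C(P_2/s)\big).$$
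No coordinate decreases, and (26) is preserved by concavity. At the endpoint, $R'+\rho\ge\mathcal C(Q_1+Q_2)$ because $C_{12}\ge C^\circ$. Equality therefore holds somewhere on the segment. At that point take $\Sigma=Q_1+Q_2$. Then (14) and (15) hold, and neither $R'$ nor $\Sigma$ has decreased. Compactness of the parameter set removes the $o(1)$ terms.

***Converse for (a).*** Give $X_2$ to the receiver. The channel becomes degraded, since $s\ge1$. Lemma 2 gives $R\le C_{12}+\mathcal C(P_1)$. Together with $I(X^n;Z^n)\ge I(X^n;Z^n|G)$, it also gives
$$nR_e\le nC_{12}+I(X_1^n;Y^n|X_2^n,G)+I(X_2^n;Z^n|X_1^n,G)-I(X^n;Z^n|G)+o(n).\tag{27}$$

Fix a value of $G$, center the two independent input vectors, and drop the superscripts. Let $N$ and $N'$ be independent white Gaussian vectors with variances $1$ and $s-1$. Put
$$V_1=X_1+N,\qquad V_2=X_2+N+N',\qquad V_3=V_1+V_2-N,$$
$$v_1=1+P_1,\qquad v_2=s+P_2,\qquad v_3=v_1+v_2-1.$$
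The three information terms in (27) combine to $h(V_1)+h(V_2)-h(V_3)-h(N)$, where $h(\cdot)$ denotes differential entropy.

Let $D_i$ be the relative entropy of $V_i$ with respect to $\mathcal N(0,v_iI)$. In nats, this combination exceeds its value for white Gaussian inputs of full power by
$$D_3-D_1-D_2+\frac12\sum_{i=1}^2\Big(\frac1{v_i}-\frac1{v_3}\Big)\big(\mathbb E|X_i|^2-nP_i\big).$$
The last sum has nonpositive average over $G$. It therefore suffices to prove $D_3\le D_1+D_2$. We adapt the score-function argument of Stam and Blachman [19] to summands that share the noise $N$.

Write $\psi_V=-\nabla\ln p_V(V)$ and $\phi_i=v_i\psi_{V_i}-V_i$, and let $\|\cdot\|$ be the $L^2$ norm. Whenever $V_3$ is the sum of $V$ and an independent vector, $\psi_{V_3}=\mathbb E[\psi_V|V_3]$. Applying this to $V_1$, $V_2$ and $N$, with $\psi_N=N$, yields
$$\phi_3=\mathbb E[\phi_1+\phi_2|V_3].$$

The vectors $V_1$ and $V_2$ are independent given $N$. Moreover, $\phi_2$ has mean zero and $N\leftrightarrow N+N'\leftrightarrow V_2$. The maximal correlation of $N$ and $N+N'$ is $s^{-1/2}$ by Gebelein's inequality [20]. Hence $\|\mathbb E[\phi_2|N]\|\le s^{-1/2}\|\phi_2\|$, and
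$$\|\phi_3\|^2\le\|\phi_1\|^2+\|\phi_2\|^2+\frac{2}{\sqrt s}\|\phi_1\|\|\phi_2\|\le\frac{v_3}{v_1}\|\phi_1\|^2+\frac{v_3}{v_2}\|\phi_2\|^2.\tag{28}$$
The last step needs $(v_3/v_1-1)(v_3/v_2-1)\ge1/s$, which is exactly (13).

Now replace each $X_i$ by $e^{-\tau}X_i+\sqrt{1-e^{-2\tau}}\,X_i^*$, with independent $X_i^*\sim\mathcal N(0,P_iI)$. The law of each $V_i$ follows the Ornstein–Uhlenbeck flow with invariant law $\mathcal N(0,v_iI)$. The integrated de Bruijn identity [21, Section 5.2] states that
$$D_i=\frac1{v_i}\int_0^\infty\|\phi_i(\tau)\|^2\,d\tau.$$
Inequality (28) holds at every $\tau$, so integration gives $D_3\le D_1+D_2$. Substituting the Gaussian values in (27) proves (a). ∎
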